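\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Sharp Lower Bound for Uncertain Multiobjective Optimization\\ When the Gradient Direction Is Computed Before the Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected gradient method of Kumar, Mahato and Ghosh for uncertain multiobjective problems is analysed with the constraint inside the direction subproblem. It is implemented by solving the subproblem without the constraint and projecting afterwards. This article determines, up to a constant factor, how inaccurate this decoupled method can be. Let the scenario functions be $\mu$-strongly convex with $1/\beta$-Lipschitz gradients, where $\beta$ is the step parameter, and let $E$ be the set of feasible minimizers of their weighted sums. For nonsummable step lengths of at most $1/2$, the asymptotic distance of the iterates from $E$ is at most $\sqrt{6/(\beta\mu)}\,\diam E$. When $\beta\mu$ is small and there are at least two objectives or two scenarios, this order is attained by quadratic functions on a box in $\R^4$, from $99\%$ of the starting points. On a curved feasible set it is attained with condition number arbitrarily close to one. For small $\beta$ and sufficiently large dimension, the lower bound extends, with a constant depending on the rule, to every continuous rule that computes weights from the current values and gradients and does depend on the gradients. In such dimensions, a $C^2$ rule gives only Pareto critical accumulation points, for small steps on all smooth problems with compact convex feasible set, exactly when there is one scenario and the rule is a fixed scalarization.
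\end{abstract}

\section{Introduction}
A design or planning decision is often judged by several criteria, each of which depends on data that are known only up to a list of scenarios. With a closed convex feasible set $D\subset\R^n$, a scenario set $U=\{\xi_1,\dots,\xi_p\}$ and criteria $h_1,\dots,h_m$, this gives the uncertain multiobjective optimization problem
\[
P(U):\qquad \min_{x\in D}\ \big(h_1(x,\xi),\dots,h_m(x,\xi)\big),\qquad \xi\in U .
\]
Kuroiwa and Lee \cite{KL} and Ehrgott et al.\ \cite{EIS} treat it through the objective-wise worst-case counterpart
\[
OWC_{P(U)}:\qquad \min_{x\in D}\ H(x)=\big(H_1(x),\dots,H_m(x)\big),\qquad H_j(x)=\max_{1\le i\le p}h_j(x,\xi_i).
\]

Descent methods solve multiobjective problems without weights chosen in advance. Fliege and Svaiter \cite{FS} introduced the steepest common descent direction. Gra\~na Drummond and Iusem \cite{DI} developed a projected gradient method (PGM) in which the constraint is part of the direction subproblem. Kumar, Mahato and Ghosh \cite{KMG} carried this method over to $OWC_{P(U)}$. Their main results state that accumulation points are Pareto critical and that, under convexity and a completeness assumption, the iterates converge to a weak Pareto optimal solution. Wolfe-type line searches for the unconstrained counterpart were later given by Kumar and Dagar \cite{KD}.

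The direction analysed in \cite{KMG} is obtained by projecting a weighted gradient step, but the weights themselves depend on $D$. It is cheaper to find the weights as if there were no constraint and then project once. This is called the \emph{decoupled} method here. It is used in \cite[Section 3]{KMG} to motivate the PGM, and in \cite[Section 4]{KMG} a version of it is presented as equivalent to the PGM and used for the experiments. The stochastic multi-gradient algorithm of Liu and Vicente \cite[Algorithm 1]{LV} is also decoupled. Its rate relative to the weights of a fixed Pareto point rests on an extra hypothesis linking those weights to the computed ones. The same scheme arises whenever a projection is appended to a gradient aggregation rule of multi-task learning \cite{Des,Yu,Nav}; see Quinton and Rey \cite{QR} and Hu et al.\ \cite{HHY} for general treatments of such rules.

A single decoupled step can increase an objective (Example \ref{ex:linear}). This does not settle the long-run behaviour, because for convex data every fixed point still minimizes a weighted sum over $D$. The closest negative results known to the author have other causes. Zhou et al.\ \cite{Zhou} show that several aggregation rules fail when the gradients are stochastic. Letcher \cite{Let} proves an impossibility theorem for nonconvex games, where each player controls separate variables. Neither result concerns exact gradients of strongly convex objectives of a common variable.

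This article shows that the convergence theorems of \cite{KMG} cannot be extended to the decoupled method, and it measures the failure. Suppose that the Hessians of the scenario functions lie between $\mu I$ and $\beta^{-1}I$, and put $\kappa=1/(\beta\mu)$. Let $E$ be the set of minimizers over $D$ of the weighted sums of all $mp$ scenario functions. It contains every robust weakly efficient solution.
\begin{itemize}
\item For arbitrary weights and nonsummable step lengths of at most $1/2$, the asymptotic distance from $E$ is at most $\sqrt{6\kappa}\diam E$ (Theorem \ref{th:upper}).
\item If $mp\ge2$ and $\kappa$ is large, the unconstrained direction of \cite{KMG} can keep \emph{every} iterate at distance at least $c\sqrt\kappa\diam E$ from $E$, for all step lengths in $[0,1]$. Quadratic functions on a box in $\R^4$ suffice (Theorem \ref{th:box}).
\item On a curved set in $\R^6$ this happens with condition number arbitrarily close to one (Theorem \ref{th:round}). Hence, for fixed curvature bounds $\mu<L$, the worst-case ratio of the error to $\diam E$ grows like $\beta^{-1/2}$ as the step parameter decreases.
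\item For $n\ge2mp+3$, small $\beta$ and large $\kappa$, a lower bound of order $\sqrt\kappa$ holds for every memoryless weight rule that is sensitive to the gradients (Theorem \ref{th:rule}).
\item For $n\ge2mp+3$, the only $C^2$ rules that retain criticality of accumulation points are fixed scalarizations with $p=1$. For $p\ge2$ no continuous rule retains it (Theorem \ref{th:class}).
\end{itemize}
These results do not contradict the theorems of \cite{KMG} for the constrained subproblem. The constants have not been optimized.

Three classical ideas are used. The upper bound starts from the gradient mapping inequality \cite{Nes}. The examples contain a self-excited relay oscillator of the kind studied in \cite{AVK}. The last step of Theorem \ref{th:class} adapts Ville's closed-curve argument for the existence of a utility function \cite{Ville,HR}.

Section \ref{s2} fixes the solution concepts and defines the decoupled method. Subsection \ref{ss:upper} gives the upper bound, and Subsection \ref{ss:trap} constructs the oscillator. The lower bounds are proved in Subsections \ref{ss:kmg} and \ref{ss:rule}, and the classification in Subsection \ref{ss:class}. Section \ref{s4} contains two short examples, and Section \ref{s5} concludes.

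\section{General concepts and the decoupled method}\label{s2}
Norms are Euclidean, and $\Proj_D$ is the projection onto $D$. Let $\I=\{1,\dots,m\}\times\{1,\dots,p\}$. For $\nu=(j,i)\in\I$, the function $h_\nu=h_j(\cdot,\xi_i)$ is called a \emph{scenario function}. All scenario functions are of class $C^2$ on $\R^n$. The unit simplex of $\R^\I$ is denoted by $\Delta$, and $h_\lambda=\sum_\nu\lambda_\nu h_\nu$ for $\lambda\in\Delta$. The pair $\nu=(j,i)$ is \emph{active} at $x$ if $h_\nu(x)=H_j(x)$. A \emph{box} is a product of nondegenerate compact intervals in some orthonormal coordinates.

\begin{dfn}[see \cite{EIS,KMG}]
A point $x\in D$ is
\begin{enumerate}
\item[(i)] \emph{weak Pareto optimal} for $OWC_{P(U)}$ if no $x'\in D$ has $H_j(x')<H_j(x)$ for all $j$;
\item[(ii)] \emph{Pareto critical} for $OWC_{P(U)}$ if no $x'\in D$ has $\nabla h_\nu(x)^T(x'-x)<0$ for all active $\nu$;
\item[(iii)] \emph{robust weakly efficient} for $P(U)$ if there is no $x'\in D$ such that, for each $\xi'\in U$, some $\xi\in U$ satisfies $h_j(x',\xi')<h_j(x,\xi)$ for all $j$.
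\end{enumerate}
\end{dfn}

All three notions can be handled at once through the set
\[
E=\{x\in D:\ x\text{ minimizes }h_\lambda\text{ over }D\text{ for some }\lambda\in\Delta\}.
\]

\begin{lem}\label{lem:E}
Let the scenario functions be convex and let $x\in D\setminus E$. Then some $x'\in D$ has $h_\nu(x')<h_\nu(x)$ for every $\nu\in\I$. In particular, $x$ has none of the properties \textup{(i)--(iii)}.
\end{lem}
\begin{proof}
Otherwise the convex set $\{(h_\nu(x')-h_\nu(x))_\nu:x'\in D\}+[0,\infty)^\I$ misses the open negative orthant. A separating hyperplane gives $\lambda\in\Delta$ with $h_\lambda(x')\ge h_\lambda(x)$ on $D$, so that $x\in E$. The point $x'$ violates (i) and (iii) directly, and it violates (ii) by convexity.
\end{proof}

For convex data and $p=1$, the set $E$ is the weak Pareto set.

\begin{dfn}
For $\beta>0$ and $\kappa\ge1$, the class $\C(\beta,\kappa)$ consists of the problems with nonempty closed convex $D$ and
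\[
\mu I\preceq\nabla^2h_\nu(x)\preceq\beta^{-1}I\quad(x\in\R^n,\ \nu\in\I),\qquad\text{where }\mu=1/(\beta\kappa).
\]
\end{dfn}

The PGM of \cite{KMG} takes as its direction the minimizer of
\begin{equation}\label{eq:sub}
\beta\max_{\nu=(j,i)\in\I}\big\{h_\nu(x)-H_j(x)+\nabla h_\nu(x)^Tt\big\}+\tfrac12\|t\|^2
\end{equation}
over $t\in D-x$. Let $d(x)$ be the minimizer over all of $\R^n$. By the minimax theorem, $d(x)=-\beta\nabla h_\lambda(x)$, where $\lambda$ is any maximizer over $\Delta$ of
\begin{equation}\label{eq:dual}
\Gamma_x(\lambda)=\sum_{\nu=(j,i)}\lambda_\nu\big(h_\nu(x)-H_j(x)\big)-\frac\beta2\|\nabla h_\lambda(x)\|^2 .
\end{equation}
Such a maximizer is called a \emph{steepest descent weight} at $x$. For $p=1$ these are the usual minimum-norm weights \cite{FS,Des}.

Given $x^0\in D$ and weights $\lambda^k\in\Delta$, the iteration studied here is
\begin{equation}\label{eq:it}
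x^{k+1}=x^k+\alpha_k\Big(\Proj_D\big(x^k-\beta_k\nabla h_{\lambda^k}(x^k)\big)-x^k\Big),
\qquad \alpha_k\in[0,1],\quad\beta_k\in[0,\beta].
\end{equation}
With steepest descent weights it covers both forms of the decoupled method. The choice $\beta_k=\beta$ is a line search along $\Proj_D(x^k+d(x^k))-x^k$. The choice $\alpha_k=1$ moves along $d(x^k)$ and projects back, as in \cite{LV}. Zero steps are allowed, so that a stopped run or a failed line search is included. The formula printed in \cite[Section 4]{KMG} is a third variant and is treated in Remark \ref{rem:literal}.

\section{Bounds for the decoupled projected gradient method}\label{s3}

\subsection{An upper bound for arbitrary weights}\label{ss:upper}
The first result uses nothing about the way in which the weights are chosen. The restriction $\alpha_k\le1/2$ is that of the line search in \cite{KMG}.

\begin{thm}\label{th:upper}
Consider a problem in $\C(\beta,\kappa)$ and iteration \eqref{eq:it} with arbitrary $\lambda^k\in\Delta$, with $\beta_k=\beta$, $\alpha_k\le1/2$ and $\sum_k\alpha_k=\infty$. Then every $\bar x\in E$ satisfies
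\[
\limsup_{k\to\infty}\|x^k-\bar x\|\le\sqrt{6\kappa}\,\diam E .
\]
\end{thm}
\begin{proof}
Put $R=\diam E$. Fix $k$ and write $x=x^k$, $\alpha=\alpha_k$, $f=h_{\lambda^k}$ and $t=\Proj_D(x-\beta\nabla f(x))-x$. Let $x^*\in E$ minimize $f$ over $D$. The Hessian bounds give
\[
0\le f(x+t)-f(x^*)\le\nabla f(x)^T(x+t-x^*)+\frac{\|t\|^2}{2\beta}-\frac\mu2\|x-x^*\|^2 .
\]
The projection satisfies $(t+\beta\nabla f(x))^T(x+t-x^*)\le0$. Together these yield
\[
2t^T(x-x^*)\le-\|t\|^2-\kappa^{-1}\|x-x^*\|^2 .
\]
Since $\|x^*-\bar x\|\le R$ and $\alpha\le1/2$, it follows that
\begin{align*}
\|x+\alpha t-\bar x\|^2-\|x-\bar x\|^2
&\le\alpha\big(2R\|t\|-\tfrac12\|t\|^2-\kappa^{-1}\|x-x^*\|^2\big)\\
&\le\alpha\big(3R^2-(2\kappa)^{-1}\|x-\bar x\|^2\big).
\end{align*}
The last step uses $2R\|t\|-\frac12\|t\|^2\le2R^2$, $\|x-x^*\|^2\ge\frac12\|x-\bar x\|^2-R^2$ and $\kappa\ge1$. Therefore
\[
\|x^{k+1}-\bar x\|^2-6\kappa R^2\le\Big(1-\frac{\alpha_k}{2\kappa}\Big)\big(\|x^k-\bar x\|^2-6\kappa R^2\big),
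\]
and the product of the factors tends to zero.
\end{proof}

\subsection{An oscillator that pushes the iterates away from $E$}\label{ss:trap}
All the lower bounds use one family of quadratics on $\R^3$. Let $0<\gamma\le\eps$. For $X=(u,v,z)$ put
\[
a=2u-v,\qquad q=v-u,\qquad \sigma=q-a=2v-3u,\qquad \zeta=\gamma z,\qquad V=\sigma^2+3a^2,
\]
and for $s\in\R$ define
\begin{equation}\label{eq:F}
F_s(X)=\tfrac12u^2+v^2+\tfrac12\zeta^2-s\,(u+2v+\eps\zeta q).
\end{equation}
The family is affine in $s$, so a convex combination of its members is again a member.

The mechanism is as follows. When $s$ follows the sign of $\sigma$, gradient steps on $F_s$ keep $(u,v)$ away from the origin. The force $\eps sq$ on $\zeta$ then has a positive time average, although it vanishes at the minimizer of each $F_s$. Since the curvature in $z$ is only $\gamma^2$, this force displaces $z$ by an amount of order $1/\gamma$.

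Fix $M\ge1$ and let $B=\{X:|u|\le2M,\ |v|\le2M,\ |\zeta|\le1\}$. A \emph{step} is a move
\begin{equation}\label{eq:step}
X^+=X+\tau\big(-\nabla F_s(X)+e\big)
\end{equation}
with $X\in B$, $0\le\tau\le\eps$, $|s|\le M$, $|e_1|\le\eps$, $|e_2|\le\eps$ and $|e_3|\le\gamma\eps^2$. It is a \emph{relay step} if, in addition,
\begin{equation}\label{eq:relay}
s\sigma\ge|\sigma|-\eps\qquad\text{at }X.
\end{equation}

\begin{lem}\label{lem:trap}
There is $\eps_0\in(0,1/100]$, depending only on $M$, such that the following hold whenever $0<\gamma\le\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For $|s|\le2M$, the function $F_s$ is minimized at $(s,s,0)$, and
\[
\tfrac12(u^2+v^2+\zeta^2)\le X^T(\nabla^2F_s)X\le3(u^2+v^2+\zeta^2)\qquad(X\in\R^3).
\]
\item[(b)] Every step ends in $B$.
\item[(c)] Let $X^0,X^1,\dots$ be linked by relay steps with parameters $\tau_k$, and let $V(X^0)\ge1/100$. If $\sum_k\tau_k=\infty$, then $\liminf_k\zeta_k\ge\eps/2000$. If $\zeta_0\ge\eps$, then $\zeta_k\ge\eps/2000$ for all $k$.
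\end{enumerate}
\end{lem}
\begin{proof}
In this proof the constants in $O(\cdot)$ depend only on $M$. Differentiation gives
\[
-\nabla F_s(X)=\big(s-u-\eps s\zeta,\ \ 2s-2v+\eps s\zeta,\ \ \gamma(\eps sq-\zeta)\big),
\]
which vanishes at $(s,s,0)$. The Hessian form is $u^2+2v^2+\zeta^2-2\eps s\zeta q$. This proves (a) for small $\eps_0$.

A step satisfies
\begin{equation}\label{eq:inc}
\begin{gathered}
u^+-u=\tau\big(s-u+O(\eps)\big),\qquad v^+-v=2\tau\big(s-v+O(\eps)\big),\\
\zeta^+-\zeta=\tau\gamma^2\big(\eps sq-\zeta+O(\eps^2)\big).
\end{gathered}
\end{equation}
Thus $u^+$ is a convex combination of $u$ and a number $s+O(\eps)\in[-2M,2M]$, and likewise for $v^+$. Also $\zeta^+$ is a convex combination of $\zeta$ and a number that is $O(\eps)$. This proves (b).

For (c), it is first shown that a relay step preserves $V\ge1/100$. Since $u=2a+\sigma$, $v=3a+2\sigma$ and $q=a+\sigma$, relations \eqref{eq:inc} give
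\[
a^+-a=\tau\big(2a+2\sigma+O(\eps)\big),\qquad \sigma^+-\sigma=\tau\big(s-6a-5\sigma+O(\eps)\big).
\]
Terms of order $\tau^2$ are $\tau\,O(\eps)$, so \eqref{eq:relay} yields
\[
V^+-V=2\tau\big(s\sigma-5\sigma^2+6a^2+O(\eps)\big)\ge2\tau\big(|\sigma|-5\sigma^2+6a^2-O(\eps)\big).
\]
If $1/100\le V\le1/49$, then $|\sigma|\ge7\sigma^2$, and hence $V^+-V\ge2\tau(2V-O(\eps))\ge0$. If $V>1/49$, then $V^+\ge1/49-O(\eps)\ge1/100$. So $V(X^k)\ge1/100$ for all $k$. Because $V\le5(a^2+q^2)$, every $X^k$ satisfies
\begin{equation}\label{eq:amp}
\tfrac12(a^2+q^2)\ge1/1000 .
\end{equation}

Next let $Q=(u^2+a^2)/4$. The identities $u=a+q=2q-\sigma$ give
\begin{align*}
Q^+-Q&=\tau\big(\tfrac12u(s-u)+aq+O(\eps)\big)\\
&=\tau\big(sq-\tfrac12s\sigma-\tfrac12(a^2+q^2)+O(\eps)\big)\le\tau\big(sq-\tfrac1{1000}+O(\eps)\big),
\end{align*}
where \eqref{eq:relay} and \eqref{eq:amp} were used. Put $Z=\zeta-\eps\gamma^2Q$, so that $Z\le\zeta\le Z+O(\eps^3)$ on $B$. The terms containing $sq$ cancel in the increment of $Z$, and
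\[
Z^+-Z\ge\tau\gamma^2\Big(\frac\eps{1000}-\zeta-O(\eps^2)\Big)\ge\tau\gamma^2\Big(\frac\eps{2000}-Z\Big).
\]
Consequently
\[
\zeta_k-\frac\eps{2000}\ \ge\ Z_k-\frac\eps{2000}\ \ge\ \Big(Z_0-\frac\eps{2000}\Big)\prod_{l<k}(1-\tau_l\gamma^2).
\]
If $\sum_l\tau_l=\infty$, the product tends to zero. If $\zeta_0\ge\eps$, then $Z_0\ge\eps/2000$. Both assertions follow.
\end{proof}

\begin{remark}\label{rem:vol}
The map $(u,v)\mapsto(a,\sigma)$ has determinant one. The ellipse $V<1/100$ therefore has area $\pi/(100\sqrt3)<0.02$, while the square $|u|,|v|\le2M$ has area at least $16$. So $V\ge1/100$ on more than $99.8\%$ of $B$. Since $\eps\le1/100$, the conditions $V\ge1/100$ and $\zeta\ge\eps$ hold together on more than $49\%$ of $B$.
\end{remark}

\subsection{Lower bounds for the steepest descent weights}\label{ss:kmg}
The relay condition will be enforced through one more coordinate $w$. The gradient components in this coordinate determine the weights, while the constraint keeps $w$ in a fixed interval. In this subsection $mp\ge2$ and $M=1$. Numbers $\ell_\nu\in[-1,1]$, $\nu\in\I$, are fixed so that both $1$ and $-1$ occur among them, and $s(\lambda)=\sum_\nu\lambda_\nu\ell_\nu$.

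\begin{lem}\label{lem:steer}
Let the coordinates of $x$ include $(X,w)$, let $D$ be compact, and let $\theta>0$. Suppose that
\[
h_\nu(x)=\phi_\nu(x)+w\,(N-\theta\ell_\nu\sigma),
\]
where the functions $\phi_\nu$ do not depend on $N$ and have a common partial derivative $\psi=\partial_w\phi_\nu$. Then, for all sufficiently large $N$, every steepest descent weight $\lambda$ at every $x\in D$ satisfies $s(\lambda)\sigma\ge|\sigma|-\eps$.
\end{lem}
\begin{proof}
The differences $h_\nu-H_j$ do not depend on $N$. The only partial derivative of $h_\lambda$ that does is $\partial_wh_\lambda=N+\psi-\theta s(\lambda)\sigma$. By \eqref{eq:dual},
\[
\Big|\Gamma_x(\lambda)-\beta\theta N\,s(\lambda)\sigma+\tfrac\beta2\big(N^2+2N\psi(x)\big)\Big|\le C
\]
on $D\times\Delta$, with $C$ independent of $N$. Some vertex of $\Delta$ has $s\sigma=|\sigma|$. Comparing a maximizer $\lambda$ with this vertex gives $\beta\theta N(|\sigma|-s(\lambda)\sigma)\le2C$.
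\end{proof}

\begin{thm}\label{th:box}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. For $mp\ge2$, $\beta>0$ and $\kappa\ge\kappa_0$, there is a problem in $\C(\beta,\kappa)$ with quadratic scenario functions, a box $D\subset\R^4$ and $\diam E>0$, on which iteration \eqref{eq:it} with steepest descent weights behaves as follows.
\begin{enumerate}
\item[(i)] For all $x^0$ in a set occupying at least $99\%$ of the volume of $D$, and all step sizes with $\sum_k\alpha_k\beta_k=\infty$,
\[
\liminf_{k\to\infty}\dist(x^k,E)\ge c\sqrt\kappa\,\diam E .
\]
\item[(ii)] For all $x^0$ in a set occupying at least $49\%$ of the volume of $D$, and all $\alpha_k\in[0,1]$ and $\beta_k\in[0,\beta]$,
\[
\dist(x^k,E)\ge c\sqrt\kappa\,\diam E\qquad\text{for every }k .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eps=\eps_0$, $\kappa_0=4\eps^{-3}$ and $\gamma=2/\sqrt{\eps\kappa}\le\eps$. Let $D=B\times[0,1]$ and
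\[
h_\nu(X,w)=\frac\eps\beta\Big(F_{\ell_\nu}(X)+\frac{w^2}2\Big)+w\,(N-\theta\ell_\nu\sigma),\qquad\theta=\frac{\eps^2}{4\beta},
\]
with $N>0$ as large as Lemma \ref{lem:steer} requires.

The Hessian form of $(\beta/\eps)h_\nu$ is $X^T(\nabla^2F_{\ell_\nu})X+w^2-\frac\eps2\ell_\nu\sigma w$. By Lemma \ref{lem:trap}(a), it lies between $\frac14\gamma^2\|x\|^2$ and $4\|x\|^2$. Since $\eps\gamma^2/4=1/\kappa$ and $4\eps\le1$, the problem belongs to $\C(\beta,\kappa)$.

The function $h_\lambda$ is obtained by replacing $\ell_\nu$ with $s=s(\lambda)$. At $(s,s,0,0)$ its $X$-gradient vanishes and its $w$-derivative is $N+\theta s^2>0$. So this point is its minimizer over $D$. Hence $E=\{(s,s,0,0):|s|\le1\}$ and $\diam E=2\sqrt2$.

At a point of $D$,
\[
X-\beta_k\nabla_Xh_\lambda=X+\frac{\eps\beta_k}\beta\big(-\nabla F_s(X)+e\big),\qquad e=\frac\eps4\,sw\,(-3,2,0).
\]
This is a step, so it ends in $B$ by Lemma \ref{lem:trap}(b). The projection onto $B\times[0,1]$ therefore changes only $w$. By Lemma \ref{lem:steer}, the points $X^k$ are linked by relay steps with $\tau_k=\eps\alpha_k\beta_k/\beta$. Finally, $\dist(x^k,E)\ge\zeta_k/\gamma$. Lemma \ref{lem:trap}(c) and Remark \ref{rem:vol} give (i) and (ii) with $c=\eps^{3/2}/(8000\sqrt2)$.
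\end{proof}

\begin{remark}\label{rem:literal}
In \cite[Section 4]{KMG} the vector $d(x^k)$ itself is projected, so that $x^{k+1}=x^k+\alpha_k\Proj_D(d(x^k))$. Theorem \ref{th:box} holds for this formula too, with $\beta_k=\beta$ in its statement. In the problem above, the $X$-part of $d(x)$ lies in $B$, since its entries are less than $7\eps$ in absolute value. Its $w$-part is negative for large $N$. Thus $w$ stays constant and $X^k$ makes the same relay steps.
\end{remark}

The functions in Theorem \ref{th:box} are badly conditioned. The next result shows that this is not needed, because their curvature can be moved into the boundary of $D$.

\begin{thm}\label{th:round}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $mp\ge2$, $1<\varrho\le2$, and let $\beta,\mu>0$ satisfy $\kappa=1/(\beta\mu)\ge\kappa_0$. Then there are a compact convex set $D\subset\R^6$, quadratic scenario functions with
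\[
\mu I\preceq\nabla^2h_\nu\preceq\varrho\mu I,
\]
and a nonempty open set of starting points in $D$, from which iteration \eqref{eq:it} with steepest descent weights, $\beta_k=\beta$ and arbitrary $\alpha_k\in[0,1]$ satisfies
\[
\dist(x^k,E)\ge c\sqrt\kappa\,\diam E>0\qquad\text{for every }k .
\]
\end{thm}
\begin{proof}
Let $\eps\le\eps_0$ be a small absolute constant, and define $\gamma$ by $\eps^5\gamma^2=1/\kappa$. Then $\gamma\le\eps$ if $\kappa_0\ge\eps^{-7}$. The constants in $O(\cdot)$ below are absolute. Choose an absolute constant $C_0>\max_B|F_{\pm2}|$. For small $\delta>0$, let
\[
D=\big\{x=(X,w,r_+,r_-):\ X\in B,\ \ 0\le w\le1,\ \ \delta F_{\pm2}(X)\le r_\pm\le\delta C_0\big\}.
\]
This set is compact, has nonempty interior, and is convex by Lemma \ref{lem:trap}(a). Put $\omega_\pm(s)=(2\pm s)/4$. Then $\omega_+(s)F_2+\omega_-(s)F_{-2}=F_s$, and $\omega_\pm(s)\ge1/4$ for $|s|\le1$. With $\mu'=(1+\varrho)\mu/2$ and $\theta=(\varrho-1)\mu/8$, define
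\[
h_\nu(x)=\frac{\mu'}2\|x\|^2+\frac{\eps^2}{\beta\delta}\big(\omega_+(\ell_\nu)r_++\omega_-(\ell_\nu)r_-\big)+w\,(N-\theta\ell_\nu\sigma).
\]
The Hessian differs from $\mu'I$ by a matrix of norm at most $\sqrt{13}\,\theta<(\varrho-1)\mu/2$, as required. The number $\delta$ is fixed below, independently of $N$. Then $N$ is taken so large that Lemma \ref{lem:steer} applies and $N\ge\theta|\sigma|$ on $B$.

\emph{The set $E$.} Let $s=s(\lambda)$. On $D$ one has $h_\lambda(x)\ge\frac{\mu'}2\|x\|^2+\frac{\eps^2}\beta\min F_s$. Equality holds at the point $\hat x$ with $X=(s,s,0)$, $w=0$ and $r_\pm=\delta F_{\pm2}(X)$. So the minimizer has norm at most $\|\hat x\|$, which is at most $2$ for small $\delta$. Thus $E$ lies in the ball of radius $2$ about the origin.

\emph{One iteration.} For $x\in D$, the point $x'=\Proj_D(x-\beta\nabla h_\lambda(x))$ minimizes $\beta\nabla h_\lambda(x)^Tx'+\frac12\|x'-x\|^2$ over $D$. The variable $w'$ separates from the others. The derivative with respect to $r'_\pm$ is $\eps^2\omega_\pm(s)/\delta+O(\delta)$, which is positive for small $\delta$. Hence $r'_\pm=\delta F_{\pm2}(X')$. After this substitution, $X'$ minimizes over $B$ a function that differs by $O(\delta^2)$ from
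\[
J(X')=\eps^2F_s(X')+b^TX'+\tfrac12\|X'-X\|^2,\qquad b=\beta\mu'X-\beta\theta sw\,(-3,2,0).
\]
Here $\|b\|=O(\eps^5\gamma)$, because $\|X\|=O(1/\gamma)$.

Let $X''$ minimize $J$ over $\R^3$, and put $A=\nabla^2F_s$. Then
\[
(I+\eps^2A)(X''-X)=-\eps^2\nabla F_s(X)-b .
\]
It follows that $\|X''-X\|=O(\eps^2)$ and
\[
X''=X+\eps^2\big(-\nabla F_s(X)+e\big),\qquad e=-A(X''-X)-\eps^{-2}b .
\]
The first two rows of $A$ have norm $O(1)$. The third row is $(\gamma\eps s,-\gamma\eps s,\gamma^2)$ and has norm $O(\gamma\eps)$. So $e_1,e_2=O(\eps^2)$ and $e_3=O(\gamma\eps^3)$. For small $\eps$ these are at most half of the bounds allowed in \eqref{eq:step}. In particular $X''\in B$, by Lemma \ref{lem:trap}(b).

As $J$ is $1$-strongly convex, $\frac12\|X'-X''\|^2\le J(X')-J(X'')=O(\delta^2)$. Fix $\delta$ so small that $\|X'-X''\|\le\gamma\eps^4/2$. Then $X'$ is also obtained from $X$ by a step with $\tau=\eps^2$.

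By Lemma \ref{lem:steer}, the points $X^k$ are linked by relay steps with $\tau_k=\alpha_k\eps^2$. Start at any interior point of $D$ with $V>1/100$ and $\zeta>\eps$. Lemma \ref{lem:trap}(c) gives
\[
\dist(x^k,E)\ge\frac\eps{2000\gamma}-2=\frac{\eps^{7/2}}{2000}\sqrt\kappa-2\ge\frac{\eps^{7/2}}{4000}\sqrt\kappa
\]
for large $\kappa_0$, while $\diam E\le4$. Finally $\diam E>0$, since otherwise Theorem \ref{th:upper} would force convergence to $E$ for $\alpha_k=1/2$.
\end{proof}

\begin{remark}
For $p=1$, the condition $\varrho>1$ cannot be removed. If $h_j=\frac\mu2\|x-a_j\|^2$ up to constants, the minimum-norm gradient is $\mu(x-\Proj_K(x))$, where $K$ is the convex hull of the $a_j$. This is the gradient of the single convex function $\frac\mu2\dist(x,K)^2$. For compact $D$, $\beta_k=\beta\le1/\mu$ and $\alpha_k=1/2$, the Krasnosel'ski\u{\i}--Mann theorem \cite{BC} gives convergence to a fixed point, and every fixed point lies in $E$.
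\end{remark}

\subsection{A lower bound for every gradient-sensitive rule}\label{ss:rule}
One may hope to repair the method by replacing the steepest descent weights with others. The following definition covers any formula that uses the current values and gradients but not the feasible set.

\begin{dfn}
A \emph{weight rule} is a map $W:\R^\I\times(\R^n)^\I\to\Delta$. It is used in \eqref{eq:it} by setting
\[
\lambda^k=W\big((h_\nu(x^k))_\nu,\ (\nabla h_\nu(x^k))_\nu\big).
\]
It is \emph{gradient-sensitive} if it has two points of continuity $(y,G^-)$ and $(y,G^+)$, with the same $y$, at which it takes different values.
\end{dfn}

No regularity is required away from these two points. A continuous rule is gradient-sensitive unless it ignores the gradients altogether.

\begin{thm}\label{th:rule}
Let $n\ge2mp+3$ and let $W$ be gradient-sensitive. There are $c,\beta_0,\kappa_0>0$, depending on $W$, with the following property. For all $\beta\in(0,\beta_0]$ and $\kappa\ge\kappa_0$, there is a problem in $\C(\beta,\kappa)$ with $C^\infty$ scenario functions, a box $D\subset\R^n$ and $\diam E>0$, for which iteration \eqref{eq:it} with the rule $W$ satisfies conclusions \textup{(i)} and \textup{(ii)} of Theorem \ref{th:box}.
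\end{thm}
\begin{proof}
The $2mp$ vectors $G^\pm_\nu$ are orthogonal to some three-dimensional subspace. Choose orthonormal coordinates $x=(X,w)\in\R^3\times\R^{n-3}$ in which $G^\pm_\nu=(0,g^\pm_\nu)$.

Two distinct points of $\Delta$ are linearly independent, so some $\ell\in\R^\I$ has $\ell^TW(y,G^\pm)=\pm2$. Let $M=\max_\nu|\ell_\nu|$ and $\eps=\eps_0(M)$. By continuity there is $\rho>0$ such that
\begin{equation}\label{eq:sign}
\pm\,\ell^TW(y',G')\ge1\quad\text{whenever }|y'_\nu-y_\nu|\le\rho\text{ and }\|G'_\nu-G^\pm_\nu\|\le\rho\text{ for all }\nu .
\end{equation}
Choose $C^\infty$ curves $g_\nu:\R\to\R^{n-3}$ with $g_\nu(\sigma)=g_\nu^\pm$ for $\pm\sigma\ge\eps/(M+1)$. Choose $\eta>0$ such that $\eta|F_s|\le\rho/2$ and $\eta\|\nabla F_s\|\le\rho/2$ on $B$, for all $|s|\le M$ and $\gamma\le\eps$. Define
\[
h_\nu(X,w)=y_\nu+\eta F_{\ell_\nu}(X)+g_\nu(\sigma)^TS(w)+\frac K2\|w\|^2,\qquad S(w)=\big(\theta\sin(w_l/\theta)\big)_{l=1}^{n-3},
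\]
where $\theta,K>0$ are chosen next.

\emph{Curvature.} The curves $g_\nu$ and their first two derivatives are bounded. At any point of $\R^n$, the Hessian form of $g_\nu(\sigma)^TS(w)$ on a vector $(\dot u,\dot v,\dot z,\dot w)$ is therefore bounded in absolute value by
\[
C\big(\theta(\dot u^2+\dot v^2)+\theta^{-1}\|\dot w\|^2\big),
\]
with $C$ independent of $\theta$ and $\gamma$. Take $\theta\le\eta/(4C)$ and $K\ge C/\theta+\eta$. Lemma \ref{lem:trap}(a) gives $\frac14\eta\gamma^2I\preceq\nabla^2h_\nu\preceq LI$ for some $L\ge\eta/\eps$ independent of $\gamma$. Put $\beta_0=1/L$ and $\gamma=\sqrt{4L/(\eta\kappa)}$, which is at most $\eps$ for large $\kappa_0$. With $D=B\times[-\delta,\delta]^{n-3}$, the problem belongs to $\C(\beta_0,\kappa)$. The case $\beta=\beta_0$ is treated first.

\emph{The iteration.} For small $\delta$, at every point of $D$ the value $h_\nu$ is within $\rho$ of $y_\nu$, and the gradient $\nabla h_\nu$ is within $\rho$ of $(0,g_\nu(\sigma))$. Let $\lambda$ be the weight chosen by $W$, and let $s=\ell^T\lambda$. If $|\sigma|\ge\eps/(M+1)$, then \eqref{eq:sign} gives $s\sigma\ge|\sigma|$. Otherwise $s\sigma\ge-M|\sigma|\ge|\sigma|-\eps$. So \eqref{eq:relay} holds on $D$.

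Moreover, $\nabla_Xh_\lambda=\eta(\nabla F_s-e)$, where $e$ is a multiple of $(-3,2,0)$ that tends to zero with $\delta$, uniformly on $D\times\Delta$. Take $\delta$ so small that $\|e\|\le\eps$. Since $\beta_k\eta\le\eps$, Lemma \ref{lem:trap}(b) shows that the projection changes only $w$. The points $X^k$ are thus linked by relay steps with $\tau_k=\alpha_k\beta_k\eta$.

\emph{The set $E$.} As $\delta\to0$, the difference $h_\lambda-\lambda^Ty-\eta F_{\ell^T\lambda}$ tends to zero uniformly on $D\times\Delta$. Each $F_s$ with $|s|\le M$ is $\gamma^2/2$-strongly convex, with minimizer $(s,s,0)\in B$ of norm at most $\sqrt2M$. So for small $\delta$ the set $E$ lies in the ball of radius $2M$ about the origin. Then $\diam E\le4M$ and $\dist(x^k,E)\ge\zeta_k/\gamma-2M$. As $1/\gamma$ is a fixed multiple of $\sqrt\kappa$, Lemma \ref{lem:trap}(c) and Remark \ref{rem:vol} give (i) and (ii) for large $\kappa_0$. Again $\diam E>0$ by Theorem \ref{th:upper}.

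\emph{Smaller $\beta$.} Let $b=\beta/\beta_0\le1$. Replace $D$ by $bD$ and $h_\nu(x)$ by $y_\nu+b(h_\nu(x/b)-y_\nu)$. The new problem belongs to $\C(\beta,\kappa)$. Gradients at corresponding points are unchanged and values are no farther from $y$, so \eqref{eq:sign} applies as before. The argument above then applies to $x^k/b$ with step sizes $\beta_k/b\le\beta_0$. Both $\dist(x^k,E)$ and $\diam E$ scale by $b$.
\end{proof}

\begin{remark}\label{rem:memory}
The absence of memory is essential. Consider a problem in $\C(\beta,\kappa)$ with $\beta_k=\beta$ and $\alpha_k=1/2$, and let $x_\lambda$ minimize $h_\lambda$ over $D$. Each iteration contracts the distance to $x_{\lambda^k}$ by the factor $1-1/(2\kappa)$, and $\lambda\mapsto x_\lambda$ is uniformly continuous. Hence $\dist(x^k,E)\to0$ whenever $\lambda^{k+1}-\lambda^k\to0$. This holds for running averages of the weights produced by any rule. Averaging of weights is used in the stochastic setting in \cite{Zhou}. For $p\ge2$, approaching $E$ is weaker than solving $OWC_{P(U)}$.
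\end{remark}

\subsection{The rules that retain Pareto criticality}\label{ss:class}
The first convergence theorem of \cite{KMG} concerns criticality of accumulation points. The smooth decoupled rules with this property, on problems that need not be convex, can be listed completely.

\begin{dfn}
A weight rule is \emph{reliable} if, for every nonempty compact convex $D$ and all $C^2$ scenario functions, there is $\bar\beta>0$ with the following property. For every $x^0\in D$, with $\alpha_k=1/2$ and $\beta_k=\beta\in(0,\bar\beta]$, all accumulation points of \eqref{eq:it} are Pareto critical for $OWC_{P(U)}$.
\end{dfn}

\begin{thm}\label{th:class}
Let $n\ge2mp+3$, and write $\one=(1,\dots,1)^T$.
\begin{enumerate}
\item[(a)] If a continuous rule $W$ is reliable, then $p=1$ and $W(y,G)$ does not depend on $G$.
\item[(b)] A rule $W$ of class $C^2$ is reliable if and only if $p=1$ and
\[
W(y,G)=\frac{\nabla\varphi(y)}{\one^T\nabla\varphi(y)}
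\]
for some $C^2$ function $\varphi:\R^m\to\R$ with $\nabla\varphi\ge0$ and $\one^T\nabla\varphi>0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Suppose that $W$ depends on $G$. Theorem \ref{th:rule} gives a convex problem on a box and a starting point from which, for all small step sizes, the iterates keep a positive distance from $E$. By Lemma \ref{lem:E}, no accumulation point is critical. So a reliable rule has the form $W(y)$.

Suppose now that $p\ge2$, and choose $\nu$ with $W_\nu(0)>0$. Let $y$ have entry $-\delta<0$ at $\nu$ and zeros elsewhere, with $\delta$ so small that $\lambda=W(y)$ has $\lambda_\nu>0$. On $D=[-1,1]^n$ take
\[
h_\nu(x)=-\delta-\frac{1-\lambda_\nu}{\lambda_\nu}\,x_1,\qquad h_{\nu'}(x)=x_1\quad(\nu'\ne\nu).
\]
Then $\nabla h_\lambda(0)=0$, so the iteration started at the origin stays there. Since $p\ge2$, the pair $\nu$ is not active at the origin. Decreasing $x_1$ decreases all the other scenario functions, so the origin is not critical.

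(b) \emph{Sufficiency.} Let $\Phi=\varphi\circ H$, let $L>0$ be a Lipschitz constant of $\nabla\Phi$ on $D$, and let $\omega_0>0$ be the minimum of $\one^T\nabla\varphi(H(x))$ over $D$. For $x\in D$ put $\lambda=W(H(x))$ and $t(x)=\Proj_D(x-\beta\nabla h_\lambda(x))-x$. Then $\nabla h_\lambda(x)^Tt(x)\le-\|t(x)\|^2/\beta$ and $\nabla\Phi(x)=\big(\one^T\nabla\varphi(H(x))\big)\nabla h_\lambda(x)$. Therefore
\[
\Phi\big(x+\tfrac12t(x)\big)\le\Phi(x)-\Big(\frac{\omega_0}{2\beta}-\frac L8\Big)\|t(x)\|^2 .
\]
For $\beta\le2\omega_0/L$ this gives $t(x^k)\to0$. By continuity, $t$ vanishes at each accumulation point $x$. Hence $\nabla h_\lambda(x)^T(x'-x)\ge0$ for all $x'\in D$, and $x$ is critical.

\emph{Necessity.} By (a), $p=1$ and $W=W(y)$. Write $y=b+r\one$ with $b\in\one^\perp$, and call $r$ the height of $y$. A \emph{lift} of a piecewise $C^1$ path $b(\cdot)$ is a curve $y=b+r\one$ with $W(y)^Ty'=0$. Since $W^T\one=1$, this is the scalar equation
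\[
r'=-W(b+r\one)^Tb' .
\]
As $W$ is bounded and of class $C^2$, each initial height determines a unique lift of the whole path. Define $\varphi(b+r\one)$ as the final height of the lift of the segment from $b$ to $0$ with initial height $r$. By differentiable dependence on initial values and parameters, $\varphi$ is $C^2$ and $\one^T\nabla\varphi=\partial\varphi/\partial r>0$.

Suppose first that every lift of every closed polygon is closed. Applied to the triangles with vertices $0,b,\tilde b$, this shows that $\varphi$ is constant along the lift of any segment. The tangents at $y$ of these lifts fill the hyperplane $W(y)^\perp$. Thus $\nabla\varphi=(\one^T\nabla\varphi)W$, as asserted.

It remains to show that $W$ is unreliable if some lift of a closed polygon is not closed. After reversing the orientation if necessary, this lift ends above its initial height $r_0$. Parametrize the polygon by a $2\pi$-periodic $C^\infty$ map $b(\vartheta)$ that traverses it on $[0,\pi]$ and is constant on $[\pi,2\pi]$. Let $\chi\ge0$ be smooth and $2\pi$-periodic, zero on $[0,\pi]$, with integral one over a period. Consider
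\[
r'=-W(b+r\one)^Tb'-\delta-A\chi,\qquad r(0)=r_0 .
\]
The value $r(\pi)$ does not depend on $A$, and $r(\pi)-\pi\delta>r_0$ for small $\delta>0$. The choice $A=r(\pi)-\pi\delta-r_0$ gives $r(2\pi)=r_0$. So $y=b+r\one$ is a $2\pi$-periodic $C^2$ curve with
\begin{equation}\label{eq:ville}
W(y)^Ty'\le-\delta\ \text{ everywhere},\qquad y_j'\le-\delta\ \text{ on }[\pi,2\pi]\text{ for all }j .
\end{equation}

Let $(R,\vartheta)$ be polar coordinates of $(x_1,x_2)$, with unit vectors $e_R$ and $e_\vartheta$. Take $D=[-2,2]^n$ and $C^2$ objectives that equal $H_j(x)=y_j(\vartheta)+(R-1)^2$ for $R\ge1/2$. By \eqref{eq:ville} and continuity, there are $\rho\in(0,1/2)$ and $C$ such that, for $|R-1|\le\rho$ and $\lambda=W(H(x))$,
\[
-\nabla h_\lambda(x)=-2(R-1)e_R+\omega(x)e_\vartheta,\qquad \delta/4\le\omega(x)\le C .
\]
Start at $(1,0,\dots,0)$. For small $\beta$ the projection is inactive on this annulus. One iteration gives $|R^+-1|\le(1-\beta)\rho+O(\beta^2)\le\rho$ and increases $\vartheta$ by an amount between two positive multiples of $\beta$. So infinitely many iterates have $\vartheta\in[\pi,2\pi]$ modulo $2\pi$. They have an accumulation point in the interior of $D$, at which $e_\vartheta$ is a descent direction for every $H_j$ by \eqref{eq:ville}. Hence $W$ is not reliable.
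\end{proof}

\section{Illustrative examples}\label{s4}
The first example compares the two directions at a single point. The second applies the results to familiar rules.

\begin{example}\label{ex:linear}
Let $D=\{x\in\R^3:x_3\ge0\}$, $\beta=1$ and $x=0$. Take the two functions
\[
3x_1+3x_3\qquad\text{and}\qquad-x_1+x_2+4x_3,
\]
either as two objectives or as two scenarios of one objective. The minimizer of \eqref{eq:sub} over $D$ is $-\frac1{17}(3,12,0)$, and both functions have derivative $-9/17$ along it.

The two gradients have the same norm, so the unconstrained direction is $d=-(1,\frac12,\frac72)$. Its projection is $(-1,-\frac12,0)$. Along this vector the derivatives are $-3$ and $+\frac12$. No positive step satisfies the Armijo test of \cite{KMG}, although the origin is not critical.
\end{example}

\begin{example}
Let $m=2$, $p=1$ and $n\ge7$, and denote the gradients by $g_1,g_2$. For orthogonal gradients, the minimum-norm weights are proportional to $\|g_j\|^{-2}$. For linearly independent gradients, the bargaining weights of \cite{Nav} are proportional to $\|g_j\|^{-1}$. The gradient surgery weights of \cite{Yu} are proportional to $1+\max\{0,-g_1^Tg_2\}/\|g_j\|^2$.

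After normalization to sum one, each of these rules is continuous and nonconstant on linearly independent pairs. Theorem \ref{th:rule} therefore applies to all three. In contrast, constant weights and the weights $e^{y_j}/(e^{y_1}+e^{y_2})$ are reliable by Theorem \ref{th:class}. They come from a weighted sum and from $\varphi(y)=\log(e^{y_1}+e^{y_2})$, respectively.
\end{example}

\section{Conclusions}\label{s5}
In the PGM for $OWC_{P(U)}$, the constraint cannot be taken out of the direction subproblem. For $mp\ge2$, large $\kappa$ and nonsummable step lengths of at most $1/2$, the worst-case asymptotic error of the decoupled method on $\C(\beta,\kappa)$ has exact order $\sqrt\kappa\diam E$. Up to a constant, the steepest descent weights are then no safer than weights chosen by an adversary. In dimension at least $2mp+3$ and for small $\beta$, the same holds for every gradient-sensitive rule. In those dimensions a $C^2$ memoryless rule that ignores $D$ is reliable only if there is no uncertainty and a scalarization has been fixed in advance, which is the choice that descent methods are meant to avoid.

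Two questions are left open. The first is the smallest dimension in which the lower bounds hold. The second is which rules that depend only on the function values converge on all strongly convex problems, since the last construction in the proof of Theorem \ref{th:class} uses nonconvex objectives.

\end{document}
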